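# Adaptive Estimation for Linear Models with Missing Responses and Stationary Ergodic Errors of Finite Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency results for linear regression with missing responses usually require independent errors. We allow the errors and missingness indicators to form a stationary ergodic sequence of unknown law, with no moment condition, mixing condition or dependence model. The covariates have fixed dimension, are nondegenerate and square integrable, and are independent of the errors. They may be independent across cases, with responses missing at random, or have short memory, with missingness unrelated to them. Suppose that an observed error has finite Fisher information given the other observed errors and the missingness pattern. We prove local asymptotic normality, and we construct one estimator that attains the information bound of a statistician who knows the law of the whole error sequence up to an additive constant. No propensity model or positivity condition is needed. For independent covariates with four moments, the same estimator converges faster than $n^{-1/2}$ when the information is infinite. Its confidence regions are then also asymptotically valid for every tight deterministic error sequence with a positive response rate.

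**Keywords:** adaptive estimation; dependent errors; local asymptotic normality; missing at random; score matching

## 1 Introduction

Responses are often missing from studies whose measurements are taken in sequence. The errors in such studies may be skewed, heavy tailed and serially dependent at once, and a credible model for their joint law is seldom available.

For independent and identically distributed (i.i.d.) errors the theory is well developed. Tang et al. (2018) combined inverse probability weighting and imputation with the composite quantile methods of Zou & Yuan (2008) and Zhao & Xiao (2014). Their main theorem gives a normal limit without a finite error variance. Bickel (1982) showed that, with complete data, the slopes can be estimated as accurately as if the error density were known up to location. Koul et al. (2012) and Müller & Schick (2017) showed how such efficiency passes to complete-case estimators when responses are missing at random. Recent work treats optimal convex losses (Feng et al., 2024) and finite-sample adaptive rates (Compton & Schramm, 2026), again for independent errors.

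For dependent errors there are two main lines of work. The first leaves the spectrum unspecified and attains the generalized least squares covariance (Hannan, 1963; Hidalgo & Robinson, 2002). It needs error moments and uses only second-order structure. The second attains the information bound when the errors arise from i.i.d. innovations of unknown density through a parametric recursion (Kreiss, 1987; Steigerwald, 1992; Drost et al., 1997). We know of no result that attains the information bound when the whole law of the error process is unknown.

This paper gives such a result, for stationary ergodic errors of finite conditional Fisher information and covariates satisfying A2 below. In the i.i.d. model with centred covariates, our limiting covariance is the known efficient one and never exceeds that of Tang et al. (2018). The new part is the removal of independence. Under their sampling scheme, if the marginal error density is positive exactly on an interval, every departure from independence makes our covariance strictly smaller. The gain can be arbitrarily large, even for uncorrelated errors with normal marginals.

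The difficulty is that the ergodic theorem has no rate, while the relevant score depends on infinitely many neighbouring errors. Sample splitting gives no independence, and the likelihood has no usable product form. We replace both tools by integration by parts.

Several ingredients are borrowed. Adjustment by neighbouring residuals is a classical device in field trials (Bartlett, 1978), and information matrices of the form (2.4) occur in source separation (Adalı et al., 2014). Our score estimate is the kernel estimator of Li & Turner (2018), a form of score matching (Hyvärinen, 2005), with a kernel designed for incomplete sequences. Its analysis follows the idea of Stein's (1981) risk identity. The one-step correction of a rounded pilot is due to Le Cam (see Le Cam & Yang, 2000).

Section 2 presents the model, the estimator and the results. Section 3 covers computation, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

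## 2 Methodology

### 2.1 Preliminaries

Consider the model
$$y_i=x_i^T\beta^*+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $\beta^*\in\mathbb R^d$, $d$ is fixed, and any intercept is absorbed in the errors. We observe $(x_i,\delta_i,\delta_iy_i)$, where $\delta_i=1$ if $y_i$ is recorded and $\delta_i=0$ otherwise. Put $e_i=\delta_i\varepsilon_i$ and $W_i=(\delta_i,e_i)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm.

**A1.** The sequence $W=(W_i)_{i\in\mathbb Z}$ is strictly stationary and ergodic, and $\pi=\Pr(\delta_0=1)>0$.

**A2.** We have $x_i=\delta_i\xi_i+(1-\delta_i)\xi_i'$. Here $\xi_i=G(\eta_i,\eta_{i-1},\dots)$ for i.i.d. $\eta_i$, and $(\eta,\xi')$ is independent of $W$. The process $\xi$ is square integrable and satisfies Hannan's (1973) condition
$$\sum_{k\ge0}\|\mathcal P_0\xi_k\|_2<\infty,\qquad \mathcal P_l=E(\cdot\mid\eta_j,\ j\le l)-E(\cdot\mid \eta_j,\ j<l).$$
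Its spectral density matrix is positive definite at every frequency.

Only the law of the data matters, so these assumptions cover the following schemes whenever the complete-case covariates are square integrable and nondegenerate.

* **(S1)** The pairs $(x_i,\delta_i)$ are i.i.d. and independent of a stationary ergodic error sequence. The propensity $p(x)=\Pr(\delta=1\mid x)$ is arbitrary, subject to $\pi>0$. With i.i.d. errors this is the model of Tang et al. (2018).
* **(S2)** The covariates follow a process $\xi$ as in A2 and are independent of a stationary ergodic sequence $(\delta_i,\varepsilon_i)$. Missingness may depend on the errors.
* **(S3)** The cases are i.i.d., $\varepsilon$ is independent of $x$, and $\Pr(\delta=1\mid x,\varepsilon)=p(x)q(\varepsilon)$.

In (S1) and (S3), draw $\xi_i$ and $\xi_i'$ independently from the laws of $x$ given $\delta=1$ and given $\delta=0$.

Let $\mathcal C$ be the class of functions of finitely many $W_j$ that, for each pattern of the $\delta_j$, are smooth in the $e_j$ and bounded together with all derivatives. Put $D_j=\delta_j\,\partial/\partial e_j$ and define
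$$J=\sup_{\varphi\in\mathcal C}E(2D_0\varphi-\varphi^2).\tag{2.2}$$
This is the variational form of the Fisher information in an observed error, given the missingness pattern and the other observed errors. It includes the factor $\pi$. Small multiples of $\delta_0\arctan e_0$ show that $J>0$.

Suppose that $J<\infty$. Rescaling $\varphi$ gives $(ED_0\varphi)^2\le JE\varphi^2$. Since $\mathcal C$ is dense in $L^2(\sigma(W))$, the Riesz theorem gives a function $s_0$ of $W$ whose time shifts $s_i$ satisfy
$$E(D_i\varphi)=E(s_i\varphi)\quad(\varphi\in\mathcal C),\qquad Es_i^2=J.\tag{2.3}$$
Using the functions $1$ and $(1-\delta_i)\varphi$ shows that $Es_i=0$ and $s_i=\delta_is_i$.

Let $\mu=E\xi_0$, $z_i=\xi_i-\mu$, $\Gamma(j)=Ez_0z_j^T$ and $\Sigma=\Gamma(0)$. Define
$$\Delta_n=n^{-1/2}\sum_{i=1}^nz_is_i,\qquad \mathcal I=\sum_{j\in\mathbb Z}\Gamma(j)E(s_0s_j).\tag{2.4}$$
By Lemma 1 in the Appendix, $\mathcal I$ is finite and positive definite. For i.i.d. $\xi_i$ it equals $J\Sigma$.

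### 2.2 The estimator

For a trial value $\beta$, let $r_i=\delta_i(y_i-x_i^T\beta)$. Treat indices outside $\{1,\dots,n\}$ as missing, and define
$$K_{il}=\delta_i\delta_l\sum_{k=0}^\infty2^{-k-1}\,\mathbf 1(\delta_{i+j}=\delta_{l+j}\text{ for all }|j|\le k)\exp\Big\{-\frac12\sum_{|j|\le k}\delta_{i+j}(r_{i+j}-r_{l+j})^2\Big\}.$$
Two cases are thus similar when their neighbourhoods have the same missingness pattern and similar residuals. Choose $\lambda=\lambda_n\in(0,1]$ with $\lambda\to0$ and $n\lambda^4\to\infty$, for instance $\lambda=n^{-1/5}$. The vector of estimated scores is
$$\hat\psi(\beta)=(K+n\lambda I_n)^{-1}v,\qquad v_i=\sum_{l=1}^n(r_i-r_l)K_{il}.\tag{2.5}$$
It vanishes at incomplete cases. It is unchanged when a constant is added to all observed residuals.

**PROPOSITION 1.** *Under A1, if $J<\infty$, then $n^{-1}\sum_{i=1}^nE\{\hat\psi_i(\beta^*)-s_i\}^2\to0$.*

Let $\bar x$ be the mean of the complete-case covariates, and put
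$$U_n(\beta)=n^{-1/2}\sum_{i=1}^n(x_i-\bar x)\hat\psi_i(\beta).$$
To obtain a pilot, minimize $\sum_i\delta_i\rho(y_i-a-x_i^T\beta)$ over $(a,\beta)$, where $\rho(u)=(1+u^2)^{1/2}$. Round the resulting slope to a nearest point $\bar\beta$ of $n^{-1/2}\mathbb Z^d$.

Let $\hat{\mathcal I}$ have $m$th column $U_n(\bar\beta-n^{-1/2}\mathbf u_m)-U_n(\bar\beta)$, where $\mathbf u_m$ is the $m$th coordinate vector. The estimator and its confidence region are
$$\hat\beta=\bar\beta+n^{-1/2}\hat{\mathcal I}^{-1}U_n(\bar\beta),\qquad
R_n=\{\beta:n(\hat\beta-\beta)^T\hat{\mathcal I}(\hat\beta-\beta)\le\chi^2_{d,1-\alpha}\}.\tag{2.6}$$
They may be defined arbitrarily if there are no complete cases or $\hat{\mathcal I}$ is singular.

### 2.3 Asymptotic properties

**THEOREM 1.** *Under A1 and A2, if $J<\infty$, then $\hat{\mathcal I}\to\mathcal I$ in probability and*
$$\sqrt n(\hat\beta-\beta^*)=\mathcal I^{-1}\Delta_n+o_p(1)\xrightarrow{\mathcal L}N(0,\mathcal I^{-1}).$$
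*In particular, $\Pr(\beta^*\in R_n)\to1-\alpha$.*

For comparison, let $f$ be the marginal error density, $b_\tau$ its $\tau$-quantile, and $I_f=\int(f')^2/f$. The covariance in Theorem 1 of Tang et al. (2018) is
$$\Sigma_1(\omega)=c_\omega(Exx^T)^{-1}E\{xx^T/p(x)\}(Exx^T)^{-1},\qquad
c_\omega=\frac{\sum_{k,l}\omega_k\omega_l(\tau_k\wedge\tau_l-\tau_k\tau_l)}{\{\sum_k\omega_kf(b_{\tau_k})\}^2}.$$
The covariance of their quantile average estimator has the same form.

**COROLLARY 1.** *Assume the conditions of Theorem 1 and scheme (S1).*

*(a) The marginal density $f$ exists and is absolutely continuous, and $J\ge\pi I_f$. Equality holds for i.i.d. errors. If $\{f>0\}$ is an interval, it holds only for i.i.d. errors.*

*(b) If also $Ex=0$, $p>0$ and $E\{|x|^2/p(x)\}<\infty$, then, for all levels and weights for which $c_\omega$ is defined,*
$$\mathcal I^{-1}=(J\Sigma)^{-1}\preceq(\pi I_f\Sigma)^{-1}\preceq\Sigma_1(\omega).$$

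The middle matrix is the known efficient covariance for i.i.d. errors. The first inequality is the gain obtained here.

To show that no further gain is possible, let $P_{n,h}$ be the law of the data when the slope is $\beta_h=\beta^*+h/\sqrt n$ and the errors are $\varepsilon_i-\mu^Th/\sqrt n$. Within this family the law of the covariates and indicators is fixed, and the error process changes only by a constant.

**THEOREM 2.** *Assume A1, A2 and $J<\infty$.*

*(a) For every bounded sequence $h_n$, under $P_{n,0}$,*
$$\log\frac{dP_{n,h_n}}{dP_{n,0}}=h_n^T\Delta_n-\frac12h_n^T\mathcal Ih_n+o_p(1).$$

*(b) Let $L\ge0$ have closed, convex, symmetric sublevel sets. Every estimator $\tilde\beta$ satisfies*
$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{|h|\le B}E_{n,h}L\{\sqrt n(\tilde\beta-\beta_h)\}\ge EL\{N(0,\mathcal I^{-1})\}.$$
*If $L$ is also bounded and continuous, $\hat\beta$ attains equality.*

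The last result describes the same estimator when the assumptions on the errors fail.

**THEOREM 3.** *Assume A2 with i.i.d. $\xi_i$ and $E|\xi_0|^4<\infty$.*

*(a) Let $W$ be any deterministic sequence such that*
$$\liminf_{n}\frac1n\sum_{i=1}^n\delta_i>0,\qquad\lim_{M\to\infty}\limsup_n\frac1n\sum_{i=1}^n\mathbf 1(|e_i|>M)=0.\tag{2.7}$$
*Then $\hat\beta-\beta^*=O_p(n^{-1/2})$ and $\liminf_n\Pr(\beta^*\in R_n)\ge1-\alpha$.*

*(b) If A1 holds and $J=\infty$, then $\hat\beta-\beta^*=o_p(n^{-1/2})$, and the same coverage bound holds.*

## 3 Computational issues

The estimator is computed in three steps.

I. Solve the smooth convex pilot problem and round the slope.

II. Solve the positive definite system (2.5) at $\bar\beta$ and at the $d$ shifted points.

III. Form $\hat{\mathcal I}$ and apply (2.6).

The series for $K$ needs no approximation. We have $K_{ii}=\delta_i$. For $i\ne l$ the terms with $k\ge n$ vanish, because a nonempty finite set of indices differs from each of its nonzero translates. Each remaining term is obtained from the previous one in constant time, so step II takes $O(dn^3)$ arithmetic operations. No lag order has to be selected.

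## 4 Examples

**Example 1 (latent level and volatility).** Let $\varepsilon_i=m_i+\sigma_iu_i$. Suppose that $(\delta_i,m_i,\sigma_i)$ is stationary and ergodic, with $\sigma_i>0$, and is independent of i.i.d. variables $u_i$ with Fisher information $I_u$. Integration by parts in $u_0$ gives
$$J\le I_uE(\delta_0\sigma_0^{-2}).$$
Under A2, Theorems 1 and 2 apply whenever this bound is finite. The level $m_i$ may have long memory, be periodic with a random phase, or have no moments.

**Example 2 (gaps in an autoregression).** Under (S1), let the errors be a Gaussian first-order autoregression with unit variance and coefficient $\varrho\in(-1,1)$. Suppose that the nearest observed neighbours of case 0 lie at distances $a$ and $b$. The conditional precision of $\varepsilon_0$ is then $1+\varrho^{2a}/(1-\varrho^{2a})+\varrho^{2b}/(1-\varrho^{2b})$. The distances are geometric, so
$$\frac{J}{\pi I_f}=1+2\sum_{a\ge1}\pi(1-\pi)^{a-1}\frac{\varrho^{2a}}{1-\varrho^{2a}}.$$

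**Example 3 (dependence not visible in the spectrum).** Multiply the errors of Example 2 by independent random signs. They become uncorrelated and keep their $N(0,1)$ marginals. Generalized least squares and the marginal score therefore both lead to complete-case least squares, whose limiting covariance is $(\pi\Sigma)^{-1}$.

Conditioning on the signs shows that $J<\infty$. For $\varphi=\delta_0\delta_1e_0(e_0^2-e_1^2)$, Gaussian moment formulas give $ED_0\varphi=2\pi^2$ and $E\varphi^2=12\pi^2(1-\varrho^2)$. Applying (2.2) to smooth truncations of multiples of $\varphi$ yields
$$\frac J\pi\ge\frac{\pi}{3(1-\varrho^2)}.$$
The efficiency of $\hat\beta$ relative to least squares is $J/\pi$, which tends to infinity as $\varrho\to1$.

## 5 Conclusions

Under A1, A2 and finite conditional information, the slopes can be estimated to first order as well as if the law of the error process were known up to location. One estimator achieves this for all such laws, and it loses nothing when the errors are i.i.d.

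The results are asymptotic for each fixed law and fixed dimension, and we have not studied finite-sample performance numerically. Assumption A2 excludes lagged responses and trending regressors, which some parametric time series results allow. In general it also excludes serially dependent covariates that drive the missingness, since the pattern of gaps then carries information about the covariates. The efficiency bound for that case is not determined here.

## Appendix: Proofs

Throughout, $C$ denotes a constant that does not depend on $n$. Under A1 and A2 the joint sequence $(\eta,W)$ is ergodic, being the independent product of an i.i.d. sequence and an ergodic one. For $\varphi\in\mathcal C$, its shift to time $i$ is written $\varphi_i$.

### A.1 Two preliminary lemmas

**LEMMA 1.** *Under A2, $\sum_j|\Gamma(j)|<\infty$, and any weights $c_i$ that are functions of $W$ satisfy*
$$E\Big(\Big|\sum_{i=1}^nc_iz_i\Big|^2\,\Big|\,W\Big)\le C\sum_{i=1}^nc_i^2.\tag{A.1}$$
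*If also A1 holds and $J<\infty$, then $\mathcal I$ is positive definite and $\Delta_n\xrightarrow{\mathcal L}N(0,\mathcal I)$.*

*Proof.* Put $\alpha_k=\|\mathcal P_0z_k\|_2$. The orthogonal expansion $z_i=\sum_{k\ge0}\mathcal P_{i-k}z_i$ gives $|\Gamma(j)|\le\sum_k\alpha_k\alpha_{k+|j|}$, which is summable in $j$. Independence of $z$ and $W$ then gives (A.1) and $\operatorname{var}(\Delta_n)\to\mathcal I$. The spectral density of $z$ is continuous and positive definite. Hence $\operatorname{var}(h^T\Delta_n)\ge cJ|h|^2$ for some $c>0$, and $\mathcal I$ is positive definite.

For fixed $k$, the variables $s_i\mathcal P_{i-k}z_i$ are orthogonal. The terms with $k>m$ therefore contribute at most $J^{1/2}\sum_{k>m}\alpha_k$ to $\Delta_n$ in $L^2$, uniformly in $n$. Up to boundary terms that vanish in $L^2$, those with $k\le m$ contribute
$$n^{-1/2}\sum_{l=1}^n\sum_{k=0}^ms_{l+k}\mathcal P_lz_{l+k}.$$
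The inner sums are stationary ergodic square-integrable martingale differences for the filtration $\sigma(W,\eta_j:j\le l)$. Their normalized sum is asymptotically normal (Billingsley, 1961). Letting $m\to\infty$ proves the claim. ∎

**LEMMA 2.** *Under A1 and A2, or under the conditions of Theorem 3(a), $\bar\beta-\beta^*=O_p(n^{-1/2})$.*

*Proof.* Under A1, (2.7) holds almost surely. After a change of intercept, the pilot criterion is
$$Q(a,t)=n^{-1}\sum_i\delta_i\rho(e_i-a-z_i^Tt),\qquad t=\beta-\beta^*.$$
Let $a_n$ minimize $Q(\cdot,0)$. Choose $M$ so that eventually three quarters of the observed errors lie in $[-M,M]$. Since $\rho'(1)>1/3$ and $|\rho'|\le1$, eventually $|a_n|\le M+1$. As $a_n$ is a function of $W$, (A.1) gives $\nabla Q(a_n,0)=O_p(n^{-1/2})$.

On the unit ball around $(a_n,0)$, the Hessian of $Q$ is at least a positive constant times
$$n^{-1}\sum_i\delta_i\mathbf 1(|e_i|\le M)\,\mathbf 1(|z_i|\le M)(1,z_i^T)^T(1,z_i^T).$$
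For large $M$, the smallest eigenvalue of this matrix is bounded away from zero with probability tending to one. This follows from $\Sigma\succ0$, by the ergodic theorem in the first case and Chebyshev's inequality in the second. By convexity, every minimizer lies within $O_p(n^{-1/2})$ of $(a_n,0)$. Rounding adds $O(n^{-1/2})$. ∎

### A.2 Proof of Proposition 1

*Step 1: features.* For each $k\ge0$ and each missingness pattern on $\{-k,\dots,k\}$ with observed centre, take the reproducing kernel Hilbert space of $\exp(-|u-u'|^2/2)$ on the observed coordinates. Let $\mathcal H$ be the direct sum of these spaces, with norm $\|\cdot\|$.

Define $\Phi_i\in\mathcal H$ as follows. If $\delta_i=0$, put $\Phi_i=0$. Otherwise, for each $k$, its component in the block matching the pattern around $i$ is $2^{-(k+1)/2}$ times the Gaussian kernel centred at the observed residuals in that window. All other components vanish. Then $K_{il}=\langle\Phi_i,\Phi_l\rangle$.

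We work at $\beta^*$, where $r_i=e_i$. In every dimension, the first partial derivatives of the Gaussian feature map have norm 1, and the second have norm at most $\sqrt3$. The variable $e_l$ enters $\Phi_i$ only in blocks with $k\ge|l-i|$. Hence, for all values of the residuals,
$$\|\Phi_i\|\le1,\qquad\|D_l\Phi_i\|\le2^{-|l-i|/2},\qquad\|D_lD_m\Phi_i\|\le2\cdot2^{-(|l-i|+|m-i|)/4}.\tag{A.2}$$

Put
$$A=\frac1n\sum_i\Phi_i\otimes\Phi_i,\qquad b=\frac1n\sum_iD_i\Phi_i,\qquad\hat\theta=(A+\lambda)^{-1}b.$$
We have $\langle\Phi_i,D_l\Phi_l\rangle=(r_i-r_l)K_{il}$. Taking the inner product of $(A+\lambda)\hat\theta=b$ with $\Phi_i$ therefore shows that $\hat\psi_i=\langle\hat\theta,\Phi_i\rangle$. Moreover,
$$\hat J:=\langle\hat\theta,b\rangle=\max_{\theta\in\mathcal H}\{2\langle\theta,b\rangle-\langle\theta,A\theta\rangle-\lambda\|\theta\|^2\}\ge\frac1n\sum_i\hat\psi_i^2.\tag{A.3}$$

*Step 2: a lower bound for $\hat J$.* This step allows $J=\infty$. Let $\theta$ have finitely many nonzero components, each a finite combination of Gaussian kernels. Apart from a bounded number of indices near $1$ and $n$, we have $\langle\theta,\Phi_i\rangle=\varphi^\theta_i$ for a fixed $\varphi^\theta\in\mathcal C$.

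The supremum in (2.2) is unchanged when restricted to the functions $\varphi^\theta$. Indeed, replacing $\varphi$ by $\delta_0\varphi$ does not decrease the criterion. By dominated convergence we may also take $\varphi$ to have compact support in the observed coordinates of each pattern. Such a function can be approximated uniformly, together with its first derivatives, by combinations of Gaussian translates.

To verify this last fact, consider a continuous linear functional on $C_0^1$ that annihilates all translates. It defines a tempered distribution whose convolution with the Gaussian is zero. Its Fourier transform therefore vanishes, so it annihilates $C_c^\infty$. The Hahn–Banach theorem gives the approximation.

Now insert a fixed $\theta$ in (A.3), let $n\to\infty$, and take the supremum along a sequence of such $\theta$. Stationarity and the ergodic theorem give, respectively,
$$\liminf_nE\hat J\ge J,\qquad\liminf_n\hat J\ge J\quad\text{almost surely}.\tag{A.4}$$

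*Step 3: integration by parts.* By (A.2), $\|\hat\theta\|\le1/\lambda$ and $\|D_lA\|+\|D_lb\|\le C/n$. Thus
$$\|D_l\hat\theta\|=\|(A+\lambda)^{-1}\{D_lb-(D_lA)\hat\theta\}\|\le C/(n\lambda^2).$$
By (2.5), each $\hat\psi_i$ belongs to $\mathcal C$ as a function of $W_1,\dots,W_n$. Identity (2.3) therefore gives
$$\frac1n\sum_iE(s_i\hat\psi_i)=\frac1n\sum_iE\{\langle\hat\theta,D_i\Phi_i\rangle+\langle D_i\hat\theta,\Phi_i\rangle\}\ge E\hat J-\frac C{n\lambda^2}.$$
Expanding the square and using (A.3),
$$0\le\frac1n\sum_iE(\hat\psi_i-s_i)^2\le J-E\hat J+\frac{C}{n\lambda^2}.$$
The result follows from (A.4). ∎

### A.3 Proof of Theorem 2(a)

Put $e_i^h=e_i+\delta_iz_i^Th/\sqrt n$ and $O^h=(x_i,\delta_i,e_i^h)_{i\le n}$. Subtracting $\delta_ix_i^T\beta^*$ from the recorded responses is a fixed bijection of the sample space. We may therefore identify $P_{n,h}$ with the law of $O^h$.

**LEMMA 3.** *Under the conditions of Theorem 2, there are functions $T_n$ of $(x_i,\delta_i,e_i)_{i\le n}$, smooth in $e$ with bounded derivatives for each $(x,\delta)$, such that for every $B$,*
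$$\sup_{|h|\le B}E|T_n(O^h)-\Delta_n-\mathcal Ih|\to0.\tag{A.5}$$

*Proof.* Let $\varphi=\delta_0\varphi\in\mathcal C$ depend on the coordinates $-k,\dots,k$. Define
$$T^\varphi=n^{-1/2}\sum_{k<i\le n-k}(x_i-\mu)\varphi_i.$$
By (A.1), $\limsup_n\|T^\varphi(O^0)-\Delta_n\|_2\le C\|\varphi-s_0\|_2$. Taylor's formula gives
$$T^\varphi(O^h)-T^\varphi(O^0)=\frac1n\sum_{k<i\le n-k}\ \sum_{|j|\le k}z_iz_{i+j}^Th\,(D_j\varphi)_i+\text{remainder}.$$
Put $Z=\sum_{|j|\le k}|z_j|$. For $|h|\le B$, the expected norm of the remainder is at most $C_\varphi B\,E\{Z^2\min(1,BZ/\sqrt n)\}$, which tends to zero.

By the ergodic theorem and (2.3), the matrix multiplying $h$ converges in $L^1$ to
$$\sum_j\Gamma(j)E(D_j\varphi)=\sum_j\Gamma(j)E(s_j\varphi).$$
This differs from $\mathcal I$ by at most $J^{1/2}\|\varphi-s_0\|_2\sum_j|\Gamma(j)|$. Consequently,
$$\limsup_n\sup_{|h|\le B}E|T^\varphi(O^h)-\Delta_n-\mathcal Ih|\le C(1+B)\|\varphi-s_0\|_2,$$
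where $C$ does not depend on $\varphi$ or $B$. Take $B=m$ and $\|\varphi-s_0\|_2\le m^{-2}$, and let $m$ increase sufficiently slowly with $n$. ∎

Now write $h=h_n$, $T=h^TT_n$ and $\kappa=h^T\mathcal Ih$. Fix $M$ and a smooth compactly supported $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-M,M]$. Let $g$ be any function of the data with $|g|\le1$ that is smooth and compactly supported in $(x,e)$ for each pattern. Define
$$F_t=g\,\chi(T)\exp(-tT+t^2\kappa/2),\qquad0\le t\le1.$$
These functions are bounded by a constant that does not depend on $n$, $t$ or $g$. The chain rule gives
$$\frac d{dt}F_t(O^{th})=\{t\kappa-T(O^{th})\}F_t(O^{th})+n^{-1/2}\sum_iz_i^Th\,D_i\{F_t(O^{th})\}.$$

Given $(\xi,\xi')$, the variable $F_t(O^{th})$ is a function of $W$ belonging to $\mathcal C$. Apply (2.3) conditionally, integrate over $t$, and take expectations. The result is
$$EF_1(O^h)-EF_0(O^0)=\int_0^1E\big[F_t(O^{th})\{h^T\Delta_n+t\kappa-T(O^{th})\}\big]\,dt.$$
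By (A.5), the right side tends to zero uniformly in $g$. The supremum over $g$ of the left side is the total variation norm of the signed measure
$$\chi(T)e^{-T+\kappa/2}\,dP_{n,h}-\chi(T)\,dP_{n,0}.$$
Keeping only the part that is absolutely continuous with respect to $P_{n,0}$, we obtain
$$E_{n,0}\Big\{\mathbf 1(|T|\le M)\,\Big|e^{-T+\kappa/2}\frac{dP_{n,h}}{dP_{n,0}}-1\Big|\Big\}\to0.$$
Finally, $T(O^0)=h^T\Delta_n+o_p(1)$ is tight, and $M$ is arbitrary. This proves (a). ∎

Apply Lemma 1 and Le Cam's first lemma along subsequences on which $h_n$ converges. It follows that $P_{n,h_n}$ is contiguous to $P_{n,0}$ for every bounded sequence $h_n$.

### A.4 Proofs of Theorem 1 and Theorem 2(b)

Let $\bar z=\bar x-\mu$, which is $O_p(n^{-1/2})$ by (A.1). At the true slope,
$$U_n(\beta^*)-\Delta_n=n^{-1/2}\sum_iz_i(\hat\psi_i-s_i)-\sqrt n\,\bar z\cdot\frac1n\sum_i\hat\psi_i.$$
Each $\hat\psi_i-s_i$ is a function of $W$, so the first term is $o_p(1)$ by (A.1) and Proposition 1. The second is $o_p(1)$ by Proposition 1, the ergodic theorem and $Es_0=0$.

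Write $U_n(\beta^*)=\mathcal U_n(O^0)$ as a function of the data. By the preceding paragraph and (A.5), $\mathcal U_n-T_n\to0$ in $P_{n,0}$-probability. By contiguity, the same holds under $P_{n,h_n}$ for bounded $h_n$.

The observed residuals at $\beta^*-h/\sqrt n$ are $e_i^h+\mu^Th/\sqrt n$. Since (2.5) ignores a common constant, $U_n(\beta^*-h/\sqrt n)=\mathcal U_n(O^h)$. Using (A.5) again,
$$U_n(\beta^*-h_n/\sqrt n)=\Delta_n+\mathcal Ih_n+o_p(1)\tag{A.6}$$
for every bounded deterministic sequence $h_n$.

A ball of radius $B/\sqrt n$ around $\beta^*$ contains a bounded number of points of $n^{-1/2}\mathbb Z^d$. By Lemma 2 and a union bound, (A.6) therefore also holds at $\bar h=\sqrt n(\beta^*-\bar\beta)$ and at each $\bar h+\mathbf u_m$. Hence $\hat{\mathcal I}=\mathcal I+o_p(1)$, and
$$\sqrt n(\hat\beta-\beta^*)=-\bar h+\hat{\mathcal I}^{-1}\{\Delta_n+\mathcal I\bar h+o_p(1)\}=\mathcal I^{-1}\Delta_n+o_p(1).$$
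Lemma 1 completes the proof of Theorem 1.

The inequality in Theorem 2(b) is the Hájek–Le Cam local minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5). Its hypothesis is local asymptotic normality, which is supplied by Theorem 2(a) and Lemma 1.

For attainment, note that $\sqrt n(\hat\beta-\beta^*)-\mathcal I^{-1}T_n\to0$ in probability under $P_{n,0}$, and hence under $P_{n,h_n}$. By (A.5), $\sqrt n(\hat\beta-\beta_{h_n})$ converges in law to $N(0,\mathcal I^{-1})$ under $P_{n,h_n}$, for every bounded $h_n$. This gives equality for bounded continuous $L$. ∎

### A.5 Proof of Corollary 1

(a) Taking $\varphi=\delta_0\psi(e_0)$ gives $\{E\psi'(\varepsilon_0)\}^2\le(J/\pi)E\psi(\varepsilon_0)^2$ for all smooth compactly supported $\psi$. By Theorem 4.2 of Huber & Ronchetti (2009), such an inequality implies that $\varepsilon_0$ has an absolutely continuous density with $I_f\le J/\pi$.

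Put $\ell=-f'/f$. Integration by parts shows that $E(s_0\mid W_0)=\delta_0\ell(\varepsilon_0)$. For i.i.d. errors it shows that $s_0=\delta_0\ell(\varepsilon_0)$, so that $J=\pi I_f$.

Conversely, if $J=\pi I_f$, then $s_0$ has the same norm as its projection, and so $s_0=\delta_0\ell(\varepsilon_0)$. Apply (2.3) to $\delta_0\cdots\delta_k\,\psi(e_0)g(e_1,\dots,e_k)$, with $g$ smooth and compactly supported. With $m(t)=E\{g(\varepsilon_1,\dots,\varepsilon_k)\mid\varepsilon_0=t\}$, this gives $(mf)'=mf'$ in the sense of distributions.

On the interval $\{f>0\}$, the function $m=(mf)/f$ thus has a locally absolutely continuous version with zero derivative, and it is constant. Hence $\varepsilon_0$ is independent of $(\varepsilon_1,\dots,\varepsilon_k)$ for every $k$. By stationarity the errors are i.i.d.

(b) The first inequality follows from (a). The variable $\sum_k\omega_k\{\tau_k-\mathbf 1(\varepsilon<b_{\tau_k})\}$ has the numerator of $c_\omega$ as its variance, and its covariance with $\ell(\varepsilon)$ is $\sum_k\omega_kf(b_{\tau_k})$. Thus $c_\omega\ge1/I_f$.

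Next put $V_1=\delta x/p(x)$ and $V_2=\delta(x-\mu)$. Then $EV_2V_2^T=\pi\Sigma$, and $EV_1V_2^T=Exx^T$ because $Ex=0$. The matrix Cauchy–Schwarz inequality gives
$$E\{xx^T/p(x)\}=EV_1V_1^T\succeq(Exx^T)(\pi\Sigma)^{-1}(Exx^T).$$
The two bounds together give the second inequality. ∎

### A.6 Proof of Theorem 3

(a) The quantities $\Phi_i$, $A$, $b$, $\hat\theta$ and $\hat J$ of Section A.2 are now deterministic.

*Step 1: $\hat J$ is bounded away from zero.* Let $q(t)=n^{-1}\sum_i\delta_i\exp\{-(t-e_i)^2/2\}$. The component of $b$ with $k=0$ is $-q'/\sqrt2$. Since $q\ge0$ and $\int q\le3$, we have $\sup|q'|\ge q(0)^2/3$. By (2.7), $\liminf_nq(0)>0$. The Gaussian kernel norm dominates the supremum norm, so $\liminf_n\|b\|>0$. Finally, $\hat J\ge\|b\|^2/2$ because $\|A+\lambda\|\le2$.

*Step 2: expansion of $U_n$.* A superscript $h$ denotes evaluation at $e^h$. All bounds in this step are uniform over $|h|\le B$. Put $Z_i=\sum_{l=1}^n2^{-|l-i|/4}|z_l|$. These variables have uniformly bounded fourth moments. By (A.2),
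$$\|\Phi_i^h-\Phi_i\|+\|(D_i\Phi_i)^h-D_i\Phi_i\|\le\frac{CZ_i}{\sqrt n},\qquad
\Big\|\Phi_i^h-\Phi_i-\frac1{\sqrt n}\sum_lz_l^Th\,D_l\Phi_i\Big\|\le\frac{CZ_i^2}n.$$
The first bound gives $\|A^h-A\|+\|b^h-b\|=O_p(n^{-1/2})$. Hence $\|\hat\theta^h-\hat\theta\|=O_p(n^{-1/2}\lambda^{-2})$.

Let $G^h=n^{-1/2}\sum_i(z_i-\bar z)\Phi_i^h\in\mathcal H^d$, so that $U_n(\beta^*-h/\sqrt n)=\langle\hat\theta^h,G^h\rangle$ coordinatewise. Independence of the $z_i$ gives $G^0=O_p(1)$ and $\bar z=O_p(n^{-1/2})$. The two bounds above then give
$$G^h-G^0=\frac1n\sum_{i,l}z_iz_l^Th\,D_l\Phi_i+O_p(n^{-1/2}).$$

For a fixed lag $j$, each entry of $z_iz_{i+j}^T-\Sigma\mathbf 1(j=0)$ is centred, has bounded variance, and is uncorrelated across $i$. By (A.2), the centred terms of lag $j$ contribute at most $Cn^{-1/2}2^{-|j|/2}$ in $L^2$. Summing over $j$ gives
$$G^h=G^0+(\Sigma h)\,b+O_p(n^{-1/2}).$$
Since $\|\hat\theta\|\le1/\lambda$ and $n\lambda^4\to\infty$,
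$$U_n(\beta^*-h/\sqrt n)=U_n(\beta^*)+\hat J\Sigma h+o_p(1).$$

*Step 3: conclusion.* Lemma 2 and Steps 1 and 2 give $\hat{\mathcal I}=\hat J\Sigma+o_p(1)$ and
$$\sqrt n(\hat\beta-\beta^*)=\hat{\mathcal I}^{-1}\{U_n(\beta^*)+o_p(1)\}.$$
Let $\bar\psi$ be the complete-case mean of the $\hat\psi_i$. Then
$$\hat J^{-1/2}U_n(\beta^*)=\sum_ic_iz_i,\qquad c_i=\frac{\delta_i(\hat\psi_i-\bar\psi)}{(n\hat J)^{1/2}}.$$
The weights are deterministic. They satisfy $\sum_ic_i^2\le1$ by (A.3), and $\max_i|c_i|\le2\lambda^{-1}(n\hat J)^{-1/2}\to0$. It follows that
$$(n\hat J)^{1/2}(\hat\beta-\beta^*)=\Sigma^{-1}\sum_ic_iz_i+o_p(1)=O_p(1).\tag{A.7}$$
With Step 1, this proves the rate.

Consider any subsequence on which $\sum_ic_i^2\to\sigma^2\in[0,1]$. By Lindeberg's theorem, $\sum_ic_iz_i$ converges in law to $N(0,\sigma^2\Sigma)$. The quadratic form in (2.6), evaluated at $\beta^*$, then converges in law to $\sigma^2\chi_d^2$. This proves the coverage bound.

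(b) Under A1, almost every realization of $W$ satisfies (2.7). If $J=\infty$, then $\hat J\to\infty$ almost surely by (A.4). Apply (A.7) and the coverage bound conditionally on $W$. Dominated convergence gives the rate, and Fatou's lemma gives the coverage. ∎
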